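\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}

\title{The Cost of Exact Symplecticity\\ in Matrix-Free Approximations of $\exp(H)u$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-preserving Krylov methods for a Hamiltonian matrix $H\in\R^{2n\times 2n}$ are motivated by symplectic exponential integrators. We study what it costs to make a map $u\mapsto\Phi_H(u)\approx\exp(H)u$ exactly symplectic when $H$ is accessed only through its action on vectors. Accuracy refers to the Jacobian of $\Phi_H$, and all bounds are worst case over $H$. For explicit methods, which combine products with $H$ in any way that is $C^2$ (also at $H=0$), the order of the cost is determined. An error $\varepsilon\|H\|$ for $\|H\|\le1$, with $\varepsilon<1/16$, takes $\Theta(n)$ products for deterministic methods, and $\Theta(\min\{n,\varepsilon^{-2}\})$ products for randomized methods with root-mean-square error. Deterministic methods which may also solve linear systems with $H$ need $\Omega(\max\{n^{1/4},\min\{n,\varepsilon^{-1}\}\})$ operations for an error $\varepsilon\le1/2$, even for positive definite Hamiltonians of condition number at most $3$. Moreover, no smooth consistent explicit integrator with a dimension-independent number of gradient evaluations is symplectic for all quadratic Hamiltonians.
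\end{abstract}

\section{Introduction}
Consider a Hamiltonian matrix $H=J^TK\in\R^{2n\times2n}$, where $K=K^T$ and $J=J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. Suppose that $n$ is large and that $H$ is available only through its action on vectors. We look for approximations $\Phi_H(u)\approx\exp(H)u$ which, like the exact flow, are symplectic:
\begin{equation}\label{eq:symp}
D\Phi_H(u)^T\,J\,D\Phi_H(u)=J .
\end{equation}
Here $D\Phi_H(u)$ is the Jacobian with respect to $u$. The long-time theory of symplectic integrators rests on this identity \cite{HaiLW06}.

Benner, Fa{\ss}bender and Senn \cite{BenFS22} derive short recurrences for a $J$-orthogonal basis $S$ of
\begin{equation}\label{eq:krylov}
\mathcal K_{r,s}(u)=\spn\{H^{-2s}u,\ldots,H^{-1}u,u,Hu,\ldots,H^{2r-1}u\}.
\end{equation}
Their Hamiltonian extended Krylov subspace (HEKS) method returns $S\exp(\widetilde H)J_{r+s}^TS^TJu$ with a small Hamiltonian matrix $\widetilde H$. They name symplectic exponential integrators as an application in which this structure matters. But $S$ depends on $u$. Eirola and Koskela \cite{EirK19} and Celledoni and Li \cite{CelL18} point out that such projection methods conserve energy and in general violate \eqref{eq:symp}. The methods of \cite{LopS06} preserve the structure of a given block of vectors, which is a different requirement. This raises the question whether \emph{any} method built from the same operations, products and solves with $H$, can satisfy \eqref{eq:symp} at a reasonable cost.

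For products alone, this is the linear case of the question whether nonseparable Hamiltonians admit explicit symplectic integrators. The negative answers known to us concern particular families, such as Runge--Kutta and partitioned Runge--Kutta methods \cite{HaiLW06}. Feng and Wang \cite{FenW98} split every polynomial Hamiltonian into explicitly solvable parts, but this uses its coefficients. The explicit methods of \cite{Pih15,Tao16} work in a doubled phase space, and \cite{JayO23} obtains \eqref{eq:symp} from them by an implicit projection. The preprint \cite{MeiWJ25} surveys the problem and announces explicit symplectic methods of this type. Corollary \ref{cor} below shows that a smooth consistent scheme with a fixed number of gradient evaluations cannot satisfy \eqref{eq:symp} in all dimensions, however it is derived.

We count operations with $H$ and regard all other work as free, as is usual in matrix--vector complexity; see, e.g., \cite{DerEM26}. Accuracy is measured by $D\Phi_H(u)-\exp(H)$. Without \eqref{eq:symp}, a Taylor polynomial reaches the error $\varepsilon$ for bounded $\|H\|$ with $O(\log(1/\varepsilon))$ products. Our main finding is that with \eqref{eq:symp} the worst-case cost is as follows.
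\begin{center}
\begin{tabular}{lll}
\hline
method & error & number of operations\\ \hline
explicit, deterministic & $\varepsilon\|H\|$, $\varepsilon<1/16$ & $\Theta(n)$\\
explicit, randomized & $\varepsilon\|H\|$ (root mean square), $\varepsilon<1/16$ & $\Theta(\min\{n,\varepsilon^{-2}\})$\\
with solves, deterministic & $\varepsilon\le1/2$ & $\Omega(\max\{n^{1/4},\min\{n,\varepsilon^{-1}\}\})$\\ \hline
\end{tabular}
\end{center}
The first two rows refer to $\|H\|\le1$ and to methods which are $C^2$, also at $H=0$. The last row refers to $I\preceq K\preceq3I$ and to $C^1$ methods which may break down for some inputs; it includes HEKS. In all cases the method may be adaptive and nonlinear. Thus, up to a constant, a deterministic explicit symplectic method is as expensive as reading all of $H$. Randomization removes the dependence on $n$, but only at the Monte Carlo rate.

The reason is a determinant. We show that a method which is symplectic for all Hamiltonian matrices satisfies a corresponding identity for non-Hamiltonian perturbations as well, outside a subspace of small dimension. This forces its Jacobian determinant to be constant in directions in which $\det\exp(H)=\exp(\tr H)$ is not.

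Section \ref{sec:prelim} collects notation and standard facts. Section \ref{sec:heks} treats maps with values in \eqref{eq:krylov}, and Section \ref{sec:general} treats arbitrary methods based on products and solves. The randomized algorithm is given in Section \ref{sec:alg} and the matching lower bounds in Section \ref{sec:opt}. The proofs of the lower bounds are deferred to Appendix \ref{app}. Exact arithmetic is assumed throughout.

\section{Preliminaries}\label{sec:prelim}
Put $d=2n$. The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants which may change from line to line. For a subspace $W\subset\R^d$ with orthogonal projector $\Pi$, let $\Sym(W)$ be the set of real symmetric $S$ with $S=\Pi S\Pi$. The following facts will be used.
\begin{enumerate}
\item For any $H\in\C^{d\times d}$ let $H^\sharp=JH^TJ$. Then $(J^TK)^\sharp=J^TK^T$, so $H^\sharp=H$ for Hamiltonian $H$. For nonsingular Hamiltonian $H$ and a Laurent polynomial $p$ we have $p(H)^TJ=Jp(-H)$.
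\item A symplectic matrix $M$ has the inverse $J^TM^TJ$. The matrix $\exp(J^TK)$ is symplectic and preserves $u^TKu$. Hence its norm is at most $\sqrt3$ if $I\preceq K\preceq3I$.
\item If $QJQ^T=0$ and $B=B^T$, then $N=J^TQ^TBQ$ is Hamiltonian and $N^2=0$. Thus the \emph{shear} $I+\tau N=\exp(\tau N)$ is symplectic; cf.\ \cite{FenW98}.
\item A perturbation of rank $\rho$ changes the number of singular values at or above a given level by at most $\rho$. Moreover, $\|BA\|_*\le\|B\|_F\|A\|_F$.
\item On a complex vector space of dimension greater than $\rho$, any $\rho$ quadratic forms have a common nontrivial zero \cite[Theorem I.7.2]{Har77}.
\item Let $G\in\R^{d\times d}$ be symmetric with independent centered Gaussian entries $G_{ab}$, $a\le b$, of variance $(1+\delta_{ab})/d$. Its law is orthogonally invariant.
\begin{enumerate}
\item $\E\,GMG=((\tr M)I+M^T)/d$ for every matrix $M$.
\item $\mathbb P(\|G\|\ge2+t)\le2e^{-dt^2/4}$ for $t\ge0$ \cite{DavS01}. Integration gives $\E\|G\|^2\le5$ for $d\ge400$.
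\item If $\mathcal L$ is linear and $0\preceq D\preceq I$, then $\E\|\mathcal L(DGD)\|_F^2\le\E\|\mathcal L(G)\|_F^2$. Indeed, in an eigenbasis of $D$ the independent entries of $G$ are multiplied by numbers in $[0,1]$.
\end{enumerate}
\end{enumerate}

\section{Symplecticity of Extended Krylov Approximations}\label{sec:heks}
One might hope to repair HEKS by choosing a different vector from $\mathcal K_{r,s}(u)$. This is impossible, even with complete knowledge of $H$.

\begin{theorem}\label{thm:krylov}
Let $r\ge1$, $s\ge0$ and $m=2(r+s)$. Let $H$ be a nonsingular Hamiltonian matrix with at least $4m$ distinct eigenvalues. If $\Phi$ is a symplectic $C^1$ map on a connected open subset of $\R^d$ and $\Phi(u)\in\mathcal K_{r,s}(u)$ for all $u$, then $\Phi=\pm\mathrm{id}$.
\end{theorem}
\begin{proof}
The $m$ vectors in \eqref{eq:krylov} are independent for $u$ in a dense open set. There $\Phi(u)=\sum_ja_j(u)H^ju$ with $C^1$ coefficients. Fix such a $u$ and put $p(z)=\sum_ja_j(u)z^j$. Then $D\Phi(u)=p(H)+R$ with $\rank R\le m$. By \eqref{eq:symp} and Fact 1, the Laurent polynomial $q(z)=p(-z)p(z)-1$ satisfies $\rank q(H)\le2m$.

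If $q\ne0$, it has at most $2m-2$ nonzero roots, so that $\rank q(H)\ge2m+2$. Hence $q=0$. Therefore $p$ is a monomial, and then $p=\pm1$. Continuity and connectedness give the claim.
\end{proof}

The theorem covers the Arnoldi, Hamiltonian Lanczos and HEKS approximations and, with a larger $m$, their restarted versions. It does not cover methods which leave the Krylov subspace, such as splitting methods. These are included next.

\section{Methods Based on Products and Solves}\label{sec:general}
A \emph{method with $k\ge1$ operations} consists of exponents $\nu_j\in\{1,-1\}$ and $\R^d$-valued $C^1$ maps $g_1,\ldots,g_k,\varphi$, which are defined on open sets and do not depend on $H$. It computes
\begin{equation}\label{eq:method}
x_j=g_j(u,y_1,\ldots,y_{j-1}),\quad y_j=H^{\nu_j}x_j\quad(j=1,\ldots,k),\qquad
\Phi_H(u)=\varphi(u,y_1,\ldots,y_k).
\end{equation}
The pair $(H,u)$ is called \emph{regular} if all these expressions are defined. Inner products, normalizations, coordinate projections and functions of small matrices may all be part of $g_j$ and $\varphi$. For HEKS, regularity means that no breakdown occurs.

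Differentiating \eqref{eq:method} at a regular pair gives $D\Phi_H(u)=\mathcal C(H)$, where
\begin{equation}\label{eq:scheme}
X_j=R_j+\sum_{i<j}N_{ji}Y_i,\qquad Y_j=H^{\nu_j}X_j,\qquad \mathcal C(H)=L_0+\sum_{j=1}^kL_jY_j .
\end{equation}
The real $d\times d$ matrices $R_j,N_{ji},L_j$ depend only on $u,y_1,\ldots,y_k$. With these matrices held fixed, we call $\mathcal C$ a \emph{scheme of length $k$}. It is defined for all complex $H$, which must be nonsingular if solves occur. It equals the Jacobian of the method for every $H$ which produces the same vectors $y_1,\ldots,y_k$.

The matrix $\mathcal C(H)-L_0$ is the sum of the products $L_{j_l}H^{\nu_{j_l}}N_{j_lj_{l-1}}\cdots H^{\nu_{j_1}}R_{j_1}$ over $j_1<\dots<j_l$. Transposition reverses these products, and $((H^\sharp)^{\pm1})^T=JH^{\pm1}J$. So $\mathcal C(H^\sharp)^T$ is again a scheme of length $k$ in $H$, and
\begin{equation}\label{eq:defect}
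\mathcal G(H)=\mathcal C(H^\sharp)^TJ\,\mathcal C(H)-J
\end{equation}
is a scheme of length $2k$. It contains solves only if $\mathcal C$ does. For Hamiltonian $H$ it is the defect in \eqref{eq:symp}. Studying it for other $H$ leads to the following result for the class
\[
\mathcal H=\{J^TK:\ K=K^T,\ I\preceq K\preceq3I\}.
\]

\begin{theorem}\label{thm:solves}
Let a method with $k$ operations have a regular pair $(J^TK_0,u_0)$ with $K_0=K_0^T$ and $\|K_0-2I\|\le1/2$. Let $0<\varepsilon\le1/2$. Assume that for every $H\in\mathcal H$ for which $(H,u_0)$ is regular, $D\Phi_H(u_0)$ is symplectic and
$\|D\Phi_H(u_0)-\exp(H)\|\le\varepsilon$. Then
\[
k\ge c\,\max\bigl\{n^{1/4},\ \min\{n,\varepsilon^{-1}\}\bigr\}.
\]
\end{theorem}
\begin{proof}
See Steps 6 and 7 of Appendix \ref{app}.
\end{proof}

\begin{remark}
If $\Phi_H$ is linear, the error in the theorem is the usual operator norm error. In general, a condition on the Jacobian cannot be replaced by one on the values in this model. To see this, let $p$ be a Taylor polynomial of $\exp$, and put $\Phi_H(u)=u-u'+p(H)u'$ in each open cell of a fine grid, where $u'$ is the center of the cell. This map has accurate values, and its Jacobian $I$ is symplectic for a trivial reason.
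\end{remark}

\begin{remark}
Solves with shifted matrices $H-\sigma I$ are not among the admitted operations. With them, the diagonal Pad\'e approximants are symplectic and converge rapidly on $\mathcal H$, uniformly in $n$. Known structure of $H$, such as separability, can also be exploited. The theorem concerns general $H$ and the two poles $0$ and $\infty$ of \eqref{eq:krylov}.
\end{remark}

\section{Random Shear Algorithm}\label{sec:alg}
Write $u=\left[\begin{smallmatrix}q\\p\end{smallmatrix}\right]$ and $K=\left[\begin{smallmatrix}K_{11}&E\\E^T&K_{22}\end{smallmatrix}\right]$. Let $E_s$ and $E_a$ be the symmetric and skew-symmetric parts of $E$. Let $P\in\R^{n\times n}$ be diagonal, with independent diagonal entries uniformly distributed on $\{0,1\}$. As $E_a$ has zero diagonal, $4\,\E[PE_a(I-P)]=E_a$. Therefore
\begin{align}\label{eq:split}
\tfrac12u^TKu={}&\tfrac12q^TK_{11}q+\tfrac12p^TK_{22}p+\tfrac14(q+p)^TE_s(q+p)-\tfrac14(q-p)^TE_s(q-p)\nonumber\\
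&+\E\bigl[4(Pq)^TE_a(I-P)p\bigr].
\end{align}
The five quadratic forms depend only on $Qu$ with $Q=[I~~0]$, $[0~~I]$, $[I~~I]$, $[I~~{-I}]$ and $\operatorname{diag}(P,I-P)$, respectively. In each case $QJQ^T=0$, so the flows are shears by Fact 3. Algorithm \ref{alg} composes them.

\begin{algorithm}[ht]
\caption{Random shears}\label{alg}
\begin{algorithmic}[1]
\Require products with $H=J^TK$, a vector $u=(q,p)$, an integer $L\ge1$
\Ensure $Mu\approx\exp(H)u$, where $M$ is symplectic and independent of $u$
\State $\tau=1/L$
\For{$l=1,\ldots,L$}
\State $p=p+\tau K_{11}q$
\State $q=q-\tau K_{22}p$
\State $w=\frac\tau2E_s(q+p)$,\quad $q=q-w$,\quad $p=p+w$
\State $w=\frac\tau2E_s(q-p)$,\quad $q=q-w$,\quad $p=p-w$
\State draw a new independent $P$
\State $q=q+4\tau(I-P)E_aPq$,\quad $p=p+4\tau PE_a(I-P)p$
\EndFor
\end{algorithmic}
\end{algorithm}

A product with one block of $K$ is obtained from one product with $H$. Hence one pass through the loop takes
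\begin{itemize}
\item $2$ products for the diagonal blocks,
\item $4$ products for the two shears with $E_s$,
\item $4$ products for the random shear.
\end{itemize}
The use of a product formula which is correct only on average follows the qDRIFT method of quantum simulation \cite{Cam19}, and the martingale argument below follows \cite{CheHKT21}. The additional ingredient is the splitting \eqref{eq:split}, whose terms can be applied without access to the entries of $H$ and are bounded independently of $n$.

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} uses $10L$ products, and $M$ is symplectic for every outcome. If $\|H\|\le3$, then for all $\xi\in\R^d$
\[
\bigl(\E\|M\xi-\exp(H)\xi\|^2\bigr)^{1/2}\le CL^{-1/2}\|H\|\,\|\xi\|.
\]
\end{theorem}
\begin{proof}
Only the estimate remains to be shown. Put $a=\|H\|$. Pass $l$ applies $\Psi_l=(I+\tau N_5)\cdots(I+\tau N_1)$, where $\E\sum_iN_i=H$ and $\sum_i\|N_i\|\le8a$. The $\Psi_l$ are independent with a common mean $\overline\Psi$. Expanding the product gives
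\[
\|\Psi_l\|\le e^{8a\tau},\qquad\|\Psi_l-\overline\Psi\|\le Ca\tau,\qquad\|\overline\Psi-\exp(\tau H)\|\le Ca^2\tau^2 .
\]
By telescoping, $\|\overline\Psi^L-\exp(H)\|\le Ca^2\tau$ and
\[
(M-\overline\Psi^L)\xi=\sum_{l=1}^L\overline\Psi^{L-l}(\Psi_l-\overline\Psi)\Psi_{l-1}\cdots\Psi_1\xi .
\]
The summands are martingale differences of norm at most $Ca\tau\|\xi\|$. So the mean square of the sum is at most $CLa^2\tau^2\|\xi\|^2$.
\end{proof}

\section{Optimal Cost of Explicit Symplectic Methods}\label{sec:opt}
We call a method \eqref{eq:method} \emph{explicit} if all $\nu_j=1$ and the maps $g_j,\varphi$ are $C^2$. A \emph{randomized} explicit method with $k$ products is a measurable family of such methods, one of which is drawn independently of $H$ and $u$.

\begin{theorem}\label{thm:explicit}
Consider an explicit, possibly randomized, method with $k$ products and a vector $u_0$. Assume that for all Hamiltonian $H$ with $\|H\|\le1$ the following holds: for every outcome, $(H,u_0)$ is regular and $D\Phi_H(u_0)$ is symplectic, and
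\begin{equation}\label{eq:acc}
\bigl(\E\|D\Phi_H(u_0)\xi-\exp(H)\xi\|^2\bigr)^{1/2}\le\varepsilon\|H\|\,\|\xi\|\qquad\text{for all }\xi\in\R^d .
\end{equation}
If $n\ge206(k+1)$, then
\[
\varepsilon\ge\frac1{10\sqrt{k+1}} .
\]
If in addition the method is deterministic, then $\varepsilon\ge1/16$.
\end{theorem}
\begin{proof}
See Step 5 of Appendix \ref{app}.
\end{proof}

With $2n$ products one can read $H$ and return $\exp(H)u$ exactly. Together with Theorem \ref{thm:upper}, this shows that both lower bounds on $k$ are attained up to constants, which proves the first two rows of the table in the introduction.

The same argument applies to one-step integrators. For a quadratic Hamiltonian, each function value, gradient or Hessian--vector product is obtained from one product with $H$. So the next statement limits general-purpose integrators as well.

\begin{corollary}\label{cor}
Let $\Phi^h_H$ be a method with $k$ products and no solves, whose maps $g_j,\varphi$ are jointly $C^\infty$ in their arguments and a step size $h$. Assume that for all $(h,H,u)$ near $(0,0,u_0)$, with $H$ Hamiltonian, the method is defined, symplectic and consistent, the latter meaning $\Phi_H^0(u)=u$ and $\partial_h\Phi^h_H(u)|_{h=0}=Hu$. Then $k+1>n/206$.
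\end{corollary}
\begin{proof}
See Step 5 of Appendix \ref{app}.
\end{proof}

\section{Concluding Remarks}
The HEKS method preserves the Hamiltonian structure of the projected matrix, but for general large $H$ it cannot be turned into an accurate symplectic map of the starting vector. The obstruction lies in the operations it uses. For explicit methods the order of the optimal cost has been determined, with and without randomization. No attempt was made to optimize constants, and Algorithm \ref{alg} serves to prove sharpness; it is too slow for high accuracy. In practice, exact symplecticity calls for shifted solves or for knowledge of the structure of $H$.

Three questions are not settled here. We do not know whether $n^{1/4}$ can be replaced by $n$ in Theorem \ref{thm:solves}, or whether solves allow randomized methods to beat the rate $k^{-1/2}$. Nor do our bounds cover globally smooth nonlinear methods which have accurate values but inaccurate Jacobians.

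\appendix
\section{Derivation of the Lower Bounds}\label{app}
Steps 1 and 2 derive an algebraic consequence of symplecticity. Steps 3 and 4 turn it into an error bound. Steps 5 to 7 prove the results stated above.

In Steps 1 and 2, $\mathcal C$ is a scheme of length $k$ and $W\subset\R^d$ is a subspace with projector $\Pi$. The matrix $K_1$ is symmetric, and it is positive definite if $\mathcal C$ contains solves. For arbitrary matrices $S$ we put
\[
F(S)=\mathcal C\bigl(J^T(K_1+S)\bigr),
\]
and we assume that $F(S)$ is symplectic for all sufficiently small $S\in\Sym(W)$.

\subsection{Step 1: Extension to non-Hamiltonian matrices}
A run of the scheme \eqref{eq:defect} with a non-Hamiltonian matrix will be realized as the derivative of a family of runs with Hamiltonian matrices. Dependent vectors are handled by a maximal rank argument, as in the theory of locally linearly dependent operators \cite{BreS99}.

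\begin{lemma}\label{lem:lift}
There are arbitrarily small $S_0\in\Sym(W)$, each with a subspace $W_0\subset W$ of codimension at most $2k$ in $W$ and projector $\Pi_0$, such that
\begin{equation}\label{eq:lift}
F(S_0+\Delta^T)^TJF(S_0+\Delta)=J
\end{equation}
for all real $\Delta=\Pi_0\Delta\Pi_0$ for which the left-hand side is defined.
\end{lemma}
\begin{proof}
Apply the scheme $\mathcal G$ from \eqref{eq:defect} to a vector $\xi\in\R^d$, with $H=J^T(K_1+S)$ and small $S\in\Sym(W)$. This produces vectors $x_j$ and $y_j=H^{\nu_j}x_j$ for $j\le2k$. Each $x_j$ is a fixed linear function of $\xi,y_1,\ldots,y_{j-1}$. The output is a fixed linear function of $\xi,y_1,\ldots,y_{2k}$, and it is zero. Put $(p_j,r_j)=(x_j,y_j)$ for a product and $(p_j,r_j)=(y_j,x_j)$ for a solve, so that always $r_j=Hp_j$.

The numbers $\rank[\Pi p_1,\ldots,\Pi p_j]$ are lower semicontinuous in $(\xi,S)$. Choose $(\xi_0,S_0)$ to maximize their sum, with $S_0$ in a given small open neighborhood of $0$. Then all of them are constant near $(\xi_0,S_0)$. With the vectors $p_j$ at this point, let
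\[
V=\spn\{\Pi p_1,\ldots,\Pi p_{2k}\},\qquad W_0=W\cap V^\perp,\qquad H_0=J^T(K_1+S_0).
\]

Fix $\Delta$ and $\eta\in\R^d$. Let $Z$ map $V$ into $W_0$ and vanish on $V^\perp$. Consider the curve
\[
\tau\mapsto\bigl(\xi_0+\tau\eta,\ S_0+\tau(Z+Z^T)\bigr)\in\R^d\times\Sym(W),
\]
and denote derivatives at $\tau=0$ by dots. As $Z^Tp_j=0$, we have
\begin{equation}\label{eq:dot}
\dot r_j=H_0\dot p_j+J^TZp_j .
\end{equation}
In particular, $\dot x_j$ depends on $Z$ only through $Zp_1,\ldots,Zp_{j-1}$, and $\dot y_j$ only through $Zp_1,\ldots,Zp_j$. We construct $Z$ such that
\begin{equation}\label{eq:Z}
Zp_j=\Delta\dot p_j\qquad(j=1,\ldots,2k).
\end{equation}
Suppose that this has been achieved for the indices below $j$. Note that $Zp_j=Z\Pi p_j$.

First let $\Pi p_j$ be independent of its predecessors, so that $Zp_j\in W_0$ can be chosen freely. Put $p=\dot x_j$ for a product and $p=(H_0+J^T\Delta)^{-1}\dot x_j$ for a solve, and set $Zp_j=\Delta p$. Then $\dot p_j=p$; for a solve this follows from \eqref{eq:dot}. Hence \eqref{eq:Z} holds.

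Otherwise $\Pi p_j=\sum_ic_i\Pi p_i$, where the sum runs over a maximal independent set of predecessors. Extend $Z$ to $V$ in any way. Since the ranks are locally constant, the relation persists along the curve with differentiable coefficients. Thus $\Pi\dot p_j-\sum_ic_i\Pi\dot p_i\in V$. As $\Delta=\Delta\Pi$ vanishes on $V$,
\[
\Delta\dot p_j=\sum_ic_i\Delta\dot p_i=\sum_ic_iZp_i=Zp_j .
\]

By \eqref{eq:dot} and \eqref{eq:Z}, $\dot r_j=(H_0+J^T\Delta)\dot p_j$ for all $j$. So $\dot x_j,\dot y_j$ are the vectors produced by $\mathcal G$ from $\eta$ and the matrix $H_0+J^T\Delta$. Differentiating the vanishing output gives $\mathcal G(H_0+J^T\Delta)\eta=0$. Since $\eta$ is arbitrary, \eqref{eq:lift} follows from Fact 1.
\end{proof}

\subsection{Step 2: A matrix of low rank}
Each of the $k$ operations contributes one term to the derivative of $F$. Hence
\begin{equation}\label{eq:der}
F(S_0)^{-1}F'(S_0)[S]=\sum_{j=1}^kA_jSB_j
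\end{equation}
for all matrices $S$, with $A_j,B_j$ depending continuously on $S_0$. We call $\sum_jB_jA_j$ the \emph{contraction} of such an expression, and denote that of \eqref{eq:der} by $T(S_0)$. For comparison, the derivative of $\exp(J^TS)$ at $S=0$ is $J^TS$, whose contraction $J^T$ is orthogonal.

\begin{lemma}\label{lem:rank}
$\rank\Pi T(0)\Pi\le4k$.
\end{lemma}
\begin{proof}
Take $S_0,W_0$ from Lemma \ref{lem:lift} and let $f=\det F$. The derivative of $\log|f|$ at $S_0$ in the direction $\Delta$ is $\tr(T(S_0)\Delta)$. By \eqref{eq:lift},
\begin{equation}\label{eq:unit}
f(S_0+\Delta)f(S_0+\Delta^T)=1 .
\end{equation}
Let $\Delta=\tau vw^T$ with $v,w\in W_0$. If there are no solves, both factors are polynomials in $\tau$. Hence they are constant, and $w^TT(S_0)v=0$.

If there are solves, the Sherman--Morrison formula gives the same conclusion provided that $w^T(K_1+S_0)^{-1}v=0$. Differentiating \eqref{eq:unit} with $w=v$ gives $v^TT(S_0)v=0$. As $K_1+S_0$ is positive definite, these two kinds of $w$ span $W_0$.

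In both cases $\Pi_0T(S_0)\Pi_0=0$, so $\rank\Pi T(S_0)\Pi\le4k$. Now let $S_0\to0$.
\end{proof}

\subsection{Step 3: Reweighting}
No bounds on $A_j$ and $B_j$ are available. The following matrix version of the leverage score reweighting in \cite{CohLMMPS15} makes up for this. Let $\delta=1/50$.

\begin{lemma}\label{lem:weight}
Let $\mathcal M_1,\mathcal M_2\subset\R^{d\times d}$ be subspaces of dimension at most $m$. There is a symmetric $D$ with $0\preceq D\preceq I$ and $\rank(I-D)\le100m$ such that every Frobenius-orthonormal system $(E_j)$ in $D\mathcal M_1$ or in $D\mathcal M_2$ satisfies $\sum_jE_jE_j^T\preceq\delta I$.
\end{lemma}
\begin{proof}
Fix a basis $(M_{a,i})_i$ of $\mathcal M_a$, $a=1,2$. For $\mu>0$ put
\[
G_a(D)=\bigl[\tr(M_{a,i}^TD^2M_{a,j})\bigr]_{i,j},\qquad
\Gamma_\mu(D)=\sum_{a,i,j}\bigl[(G_a(D)+\mu I)^{-1}\bigr]_{ij}\,DM_{a,i}M_{a,j}^TD .
\]
Diagonalizing $G_a(D)$ shows that
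\begin{equation}\label{eq:Gamma}
\Gamma_\mu(D)=\sum_{a,j}\frac{\lambda_{a,j}}{\lambda_{a,j}+\mu}E_{a,j}E_{a,j}^T,
\end{equation}
where $\lambda_{a,j}$ are the positive eigenvalues and $(E_{a,j})_j$ is an orthonormal basis of $D\mathcal M_a$. In particular, $\Gamma_\mu(D)$ is positive semidefinite, decreases with $\mu$ and has trace at most $2m$.

The function $\delta\log\det D^2-\sum_a\log\det(G_a(D)+\mu I)$ tends to $-\infty$ as $D$ becomes singular. So it has a maximizer $D_\mu$ on $0\prec D\preceq I$. Replace $D_\mu^2$ by $D_\mu(I+\tau vv^T)D_\mu$ with $\|v\|=1$. The derivative at $\tau=0$ is $\delta-v^T\Gamma_\mu(D_\mu)v$. Small negative $\tau$ are always admissible, hence $\Gamma_\mu(D_\mu)\preceq\delta I$. If $v$ is an eigenvector of $D_\mu$ with eigenvalue less than $1$, small positive $\tau$ are admissible too, and $v^T\Gamma_\mu(D_\mu)v=\delta$. The trace bound gives $\delta\rank(I-D_\mu)\le2m$.

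Let $D$ be a limit point of $D_\mu$ as $\mu\to0$. The rank bound persists. For fixed $\mu'\ge\mu$ we have $\Gamma_{\mu'}(D_\mu)\preceq\delta I$, and so $\Gamma_{\mu'}(D)\preceq\delta I$. Letting $\mu'\to0$ in \eqref{eq:Gamma} proves the claim, since $\sum_jE_{a,j}E_{a,j}^T$ does not depend on the choice of the orthonormal basis.
\end{proof}

\subsection{Step 4: From the contraction to the error}
\begin{lemma}\label{lem:error}
Let $\mathcal E(S)=\sum_{j=1}^mA_jSB_j$ with real $d\times d$ matrices. Assume that its contraction $T$ has at least $d/2+200m$ singular values greater than or equal to $1/2$. Then, with $G$ as in Fact 6,
\[
\text{\rm(a)}\quad\E\|\mathcal E(G)\|_F^2\ge\frac d{17m},\qquad\qquad
\text{\rm(b)}\quad\|\mathcal E\|:=\max_{S=S^T,\ \|S\|\le1}\|\mathcal E(S)\|\ge\frac1{16}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:weight} to $\spn\{A_j^T\}$ and $\spn\{B_j\}$. A singular value decomposition gives
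\[
\sum_j(A_jD)\otimes(DB_j)=\sum_j\sigma_j\widehat A_j\otimes\widehat B_j
\]
with at most $m$ terms, $\sigma_j>0$, and orthonormal systems $(\widehat A_j)$, $(\widehat B_j)$ for which
\begin{equation}\label{eq:flat}
\sum_j\widehat A_j^T\widehat A_j\preceq\delta I,\qquad\sum_j\widehat B_j\widehat B_j^T\preceq\delta I .
\end{equation}
Thus $\mathcal E(DSD)=\sum_j\sigma_j\widehat A_jS\widehat B_j$ and $DTD=\sum_j\sigma_j\widehat B_j\widehat A_j$. As $\rank(T-DTD)\le200m$, Fact 4 yields
\begin{equation}\label{eq:sigma}
\sigma:=\sum_j\sigma_j\ge\|DTD\|_*\ge d/4 .
\end{equation}

(a) By Fact 6(a),
\[
d\,\E\|\mathcal E(DGD)\|_F^2=\sum_j\sigma_j^2+\sum_{i,j}\sigma_i\sigma_j\tr\bigl((\widehat A_j\widehat B_i)^T\widehat A_i\widehat B_j\bigr).
\]
The last sum has modulus at most $\sum_{i,j}\sigma_i^2\|\widehat A_i\widehat B_j\|_F^2$, which is at most $\delta\sum_i\sigma_i^2$ by \eqref{eq:flat}. With Fact 6(c) and \eqref{eq:sigma} we get $\E\|\mathcal E(G)\|_F^2\ge(1-\delta)\sigma^2/(md)\ge d/(17m)$.

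(b) We use a truncation as in the proof of the noncommutative Khintchine inequality in \cite{HaaM07}. Let $v,w\in\R^d$ be independent standard Gaussian vectors. Let $X$ have the columns $\widehat B_jv$, and let $Y$ have the columns $\widehat A_j^Tw$. Then $\E X^TX=I$ and $\E XX^T\preceq\delta I$. The variance of $v^TNv$ is at most $2\|N\|_F^2$. So for a unit vector $z$ and $B=\sum_iz_i\widehat B_i$,
\[
\E\|(X^TX-I)z\|^2\le2\sum_j\|\widehat B_j^TB\|_F^2\le2\delta=\tfrac1{25}.
\]
Let $\widetilde X$ arise from $X$ by replacing all singular values above $1$ by $1$. Then
\[
\|\widetilde X\|\le1,\qquad\widetilde X\widetilde X^T\preceq XX^T,\qquad(\widetilde X^TX-I)^2\preceq(X^TX-I)^2 .
\]
Consequently $\|\E\widetilde X^TX-I\|\le1/5$. The same statements hold for $Y$ and its truncation $\widetilde Y$.

Put $S=\widetilde Y\widetilde X^T+\widetilde X\widetilde Y^T$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Then $S=S^T$, $\|S\|\le2$ and
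\[
w^T\mathcal E(DSD)v=\tr(\Sigma\,Y^T\widetilde Y\,\widetilde X^TX)+\tr(\Sigma\,Y^T\widetilde X\,\widetilde Y^TX).
\]
By independence, $\E[Y^T\widetilde Y\widetilde X^TX]$ is within $11/25$ of $I$. So the first term has mean at least $14\sigma/25$. By the Cauchy--Schwarz inequality and independence, the mean of the second term has modulus at most
\[
\bigl(\E\tr(\Sigma Y^T\widetilde X\widetilde X^TY)\bigr)^{1/2}\bigl(\E\tr(\Sigma X^T\widetilde Y\widetilde Y^TX)\bigr)^{1/2}\le\delta\sigma .
\]
Hence $\sigma/2\le2\|\mathcal E\|\,\E[\|v\|\|w\|]\le2d\|\mathcal E\|$, and \eqref{eq:sigma} gives (b).
\end{proof}

\subsection{Step 5: Proof of Theorem \ref{thm:explicit} and Corollary \ref{cor}}
By \eqref{eq:acc}, $D\Phi_0(u_0)=I$ almost surely. Fix such an outcome. Let $x_1,\ldots,x_k$ be the vectors in \eqref{eq:method} for the pair $(0,u_0)$, let $\mathcal C$ be the corresponding scheme, and put $W=\spn\{x_j\}^\perp$ and $K_1=0$. For $S\in\Sym(W)$ the matrix $J^TS$ also produces $y_1=\dots=y_k=0$. Hence $F(S)=D\Phi_{J^TS}(u_0)$, and Steps 1 and 2 apply.

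As the method is $C^2$, the map $K\mapsto D\Phi_{J^TK}(u_0)-\exp(J^TK)$ on the symmetric matrices has a derivative $\mathcal L$ at $K=0$. By \eqref{eq:der},
\begin{equation}\label{eq:E}
\mathcal E(S):=\mathcal L(\Pi S\Pi)=\sum_{j=1}^kA_j\Pi S\Pi B_j-J^T\Pi S\Pi .
\end{equation}
This has $m=k+1$ terms and the contraction $\Pi T(0)\Pi-\Pi J^T\Pi$. By Lemma \ref{lem:rank}, the latter differs from $-J^T$ by a matrix of rank at most $6k$. Since $n\ge206(k+1)$, we have $d-6k\ge d/2+200m$, and Lemma \ref{lem:error} applies.

In the deterministic case \eqref{eq:acc} gives $\|\mathcal E\|\le\varepsilon$, so $\varepsilon\ge1/16$.

In general, sum the square of \eqref{eq:acc} over an orthonormal basis, take $H=hJ^TK$ and let $h\to0$. Fatou's lemma gives $\E\|\mathcal L(K)\|_F^2\le d\varepsilon^2\|K\|^2$ for every symmetric $K$. Now take $K=G$, independent of the method. Lemma \ref{lem:error}(a) and Facts 6(b), (c) yield
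\[
\frac d{17(k+1)}\le\E\|\mathcal L(G)\|_F^2\le5d\varepsilon^2 .
\]
This proves the theorem.

For the corollary, suppose that $n\ge206(k+1)$, and define $W$ and $F$ as above for a fixed small $h>0$. Smoothness and consistency give $F(0)=I+O(h)$ and $F'(0)[S]=hJ^TS+O(h^2)\|S\|$ on $\Sym(W)$. Replace $A_j$ by $A_j/h$ on the right-hand side of \eqref{eq:E}. The resulting map has norm $O(h)$. The rank bound is unchanged, so its norm is at least $1/16$, a contradiction. \qed

\subsection{Step 6: The bound $\min\{n,\varepsilon^{-1}\}$ in Theorem \ref{thm:solves}}
\subsubsection{A family of matrices with the same run}
Let $\mathcal C$ be the scheme of the pair $(J^TK_0,u_0)$. Let $V$ be spanned by the vectors $x_j$ belonging to products and the vectors $y_j$ belonging to solves, and let $\Pi_V$ be its projector. With $R=K_0-2I$, put
\[
K_1=2I+R-(I-\Pi_V)R(I-\Pi_V),\qquad W=(V+RV+JV+JRV)^\perp,\qquad H_1=J^TK_1 .
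\]
Then $\|K_1-2I\|\le1$, $K_1=K_0$ on $V$, and $K_1=2I$ on $W$. The space $W$ is $J$-invariant and has codimension at most $4k$. So $H_1$ leaves $W$ and $W^\perp$ invariant and equals $2J^T$ on $W$.

For $S\in\Sym(W)$ with $\|S\|\le1$, the matrix $H_1+J^TS$ lies in $\mathcal H$ and agrees with $J^TK_0$ on $V$. By induction it produces the same vectors $x_j,y_j$. Therefore
\begin{equation}\label{eq:family}
F(S)=\mathcal C(H_1+J^TS)\ \text{ is symplectic and }\ \|F(S)-\exp(H_1+J^TS)\|\le\varepsilon .
\end{equation}
By Fact 2 we also have
\begin{equation}\label{eq:inv}
\|F(0)^{-1}-\exp(-H_1)\|\le\varepsilon\le1/2,\qquad\|F(0)^{-1}\|\le3 .
\end{equation}

\subsubsection{A Bernstein inequality}
Let $\mathcal R_m$, $m\ge1$, be the set of matrix-valued rational functions with poles only at $2,-2,\infty$, each of order at most $m$. For $g\in\mathcal R_m$ and real $\theta$ we claim
\begin{equation}\label{eq:bern}
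\Bigl\|\frac{\mathrm d}{\mathrm d\theta}g(\cos\theta)\Bigr\|\le Cm\,\|g\|_\infty,\qquad\|g\|_\infty=\max_{t\in[-1,1]}\|g(t)\| .
\end{equation}
Indeed, in the unit disk $g((z+z^{-1})/2)$ has poles only at $0$ and $\pm\alpha$, where $\alpha=2-\sqrt3$. With the Blaschke product $b(z)=z(z^2-\alpha^2)/(1-\alpha^2z^2)$, the maximum principle bounds its norm by $\|g\|_\infty|b(z)|^{-m}$. For $e^{-1}\le|z|\le1$ we have $|b(z)|\ge|z|^{C}$. Using the symmetry $z\mapsto1/z$, we get $\|g(\cos\theta)\|\le C\|g\|_\infty$ for $|\operatorname{Im}\theta|\le1/m$. Cauchy's estimate gives \eqref{eq:bern}.

\subsubsection{The derivative of the error}
Let $\mathcal L$ be the derivative at $0$ of $S\mapsto F(S)-\exp(H_1+J^TS)$ on $\Sym(W)$. First let $S^2=\Pi$. On $W$ the inverse of $2I+tS$ is $(2I-tS)/(4-t^2)$. So $t\mapsto F(tS)$ lies in $\mathcal R_k$.

Replace the exponential by its Taylor polynomial of degree $\ell\ge k$. For $|t|\le1$ this changes $\exp(H_1+tJ^TS)$ and its $t$-derivative by at most $\beta_\ell=\sum_{j\ge\ell}3^j/j!$. By \eqref{eq:family} and \eqref{eq:bern} at $\theta=\pi/2$,
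\[
\|\mathcal L(S)\|\le C\ell(\varepsilon+\beta_\ell)+\beta_\ell .
\]
Taking $\ell=k+\ell_0$ with a large absolute constant $\ell_0$ gives $\|\mathcal L(S)\|\le Ck\varepsilon+1/100$. This extends to the unit ball of $\Sym(W)$, which is the convex hull of the matrices with $S^2=\Pi$.

Now put $\mathcal E(S)=F(0)^{-1}\mathcal L(\Pi S\Pi)$. By \eqref{eq:der},
\[
\mathcal E(S)=\sum_{j=1}^kA_j\Pi S\Pi B_j-\int_0^1F(0)^{-1}e^{2(1-t)J^T}J^T\,\Pi S\Pi\,e^{2tJ^T}\,\mathrm dt .
\]
Since $e^{2tJ^T}=\cos(2t)I+\sin(2t)J^T$, this has $m=k+2$ terms. By \eqref{eq:inv}, the contraction of the integral is within $1/2$ of $J^T\Pi$. By Lemma \ref{lem:rank}, the contraction of $\mathcal E$ therefore has at least $d-8k$ singular values greater than or equal to $1/2$. So either $n<8k+200(k+2)$, or Lemma \ref{lem:error}(b) gives $1/16\le3(Ck\varepsilon+1/100)$. In both cases $k\ge c\min\{n,\varepsilon^{-1}\}$.

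\subsection{Step 7: The bound $n^{1/4}$ in Theorem \ref{thm:solves}}
We keep the notation of Step 6 and regard all subspaces as complex. Consider the matrices
\[
H(t)=H_1+\mathrm it\,\Pi,\qquad M(t)=\mathcal C(H(t)).
\]
Then $H(t)^\sharp=H(-t)$. On $W$ we have $H(t)^{-1}=(2J+\mathrm itI)/(4-t^2)$ and $\exp H(t)=e^{\mathrm it}e^{2J^T}$. In particular, $M\in\mathcal R_k$.

\subsubsection{Imitating $H(t)$ by real Hamiltonian matrices}
\begin{lemma}\label{lem:sim}
Let $\mathcal D$ be a scheme of length $q$ and $t\in[-1,1]$. Every subspace of $\C^d$ of dimension greater than $(q+1)^2$ contains a vector $\xi\ne0$ for which there is $S\in\Sym(W)$, $\|S\|\le1$, with
\[
\mathcal D(H_1+J^TS)\xi=\mathcal D(H(t))\xi,\qquad\exp(H_1+J^TS)\xi=\exp(H(t))\xi .
\]
\end{lemma}
\begin{proof}
Let $X_j$ be the matrices in \eqref{eq:scheme} for $\mathcal D(H(t))$. Put $z_0=\Pi\xi$ and $z_j=\Pi X_j\xi$. The conditions
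\[
z_i^Tz_j=0\quad(i\le j),\qquad z_i^TJz_j=0\quad(i<j)
\]
are $(q+1)^2$ homogeneous quadratic equations in $\xi$. Choose a solution $\xi\ne0$ by Fact 5. Then $\mathcal X=\spn\{z_j,Jz_j\}\subset W$ is $J$-invariant and orthogonal to its complex conjugate in the Hermitian inner product.

Let $Q$ be the orthogonal projector onto $\mathcal X$. It commutes with $J$. The matrix $S=\mathrm itJ(Q-\overline Q)$ is real and Hermitian, so $S\in\Sym(W)$, and $\|S\|\le1$. The nonsingular matrices $H_1+J^TS=H_1+\mathrm it(Q-\overline Q)$ and $H(t)$ coincide on the invariant subspace $W^\perp\oplus\mathcal X$. So do their inverses and exponentials. This subspace contains $\xi$ and all $X_j\xi$, and the claim follows by induction over the operations.
\end{proof}

Let $t\in[-1,1]$. Apply the lemma to $\mathcal G$ and a complement of the kernel of $\mathcal G(H(t))$. By \eqref{eq:family},
\begin{equation}\label{eq:lowrank}
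\rank\bigl(M(-t)^TJM(t)-J\bigr)\le\rho:=(2k+1)^2 .
\end{equation}
Next apply it to $\mathcal C$ and the span of the right singular vectors of $M(t)-\exp H(t)$ with singular values above $1/2$. By \eqref{eq:family}, there are at most $(k+1)^2$ such singular values.

\subsubsection{A subspace which is independent of $t$}
By \eqref{eq:bern}, there are $O(k)$ points $t_l=\cos\theta_l$, with equidistant $\theta_l$, such that
\[
\|g\|_\infty\le\tfrac{10}9\max_l\|g(t_l)\|\qquad\text{for all }g\in\mathcal R_{k+5}.
\]
Let the columns of $U$ be an orthonormal basis of the vectors in $W$ which are orthogonal to the above singular vectors for all $t_l$. This space has codimension $\kappa\le Ck^3$ in $\C^d$. Put
\[
\Theta(t)=U^*e^{-2J^T}M(t)U .
\]
Then $\|\Theta(t_l)-e^{\mathrm it_l}I\|\le1/2$. The Taylor polynomial of degree $5$ approximates $e^{\mathrm it}$ on $[-1,1]$ within $1/720$. Hence
\begin{equation}\label{eq:close}
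\|e^{-\mathrm it}\Theta(t)-I\|\le\tfrac{10}9\bigl(\tfrac12+\tfrac1{720}\bigr)+\tfrac1{720}<0.6\qquad\text{for all }t\in[-1,1].
\end{equation}

\subsubsection{The argument of the determinant}
By \eqref{eq:close}, the principal arguments of the eigenvalues of $e^{-\mathrm it}\Theta(t)$ have modulus less than $\arcsin0.6<0.65$. Their sum is a continuous argument of its determinant. So the argument of $\det\Theta(t)$ increases by at least $(2-1.3)(d-\kappa)$ as $t$ runs from $-1$ to $1$.

On the other hand, $\det\Theta$ has few zeros. Let
\[
\widetilde\Theta(t)=U^*J^TM(-t)^TJe^{2J^T}U .
\]
By \eqref{eq:lowrank} and $\rank(I-UU^*)=\kappa$, the function $\widetilde\Theta\Theta-I\in\mathcal R_{2k}$ has rank at most $\rho+\kappa$ on $[-1,1]$, and hence everywhere. Expansion in its principal minors gives $\det(\widetilde\Theta\Theta)\in\mathcal R_{2k(\rho+\kappa)}$. This function does not vanish at $t=0$, by \eqref{eq:close} and because $\widetilde\Theta(0)=U^*F(0)^{-1}e^{2J^T}U$ is within $1/2$ of $I$ by \eqref{eq:inv}. So it has at most $6k(\rho+\kappa)$ zeros in $\C\setminus\{\pm2\}$, counted with multiplicity. The same holds for $\det\Theta$, since $\det\widetilde\Theta$ has no poles there.

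Each of these zeros changes the argument of $\det\Theta$ along $[-1,1]$ by at most $\pi$, and the factors $t\pm2$ do not change it. Therefore
\[
0.7\,(d-\kappa)\le6\pi k(\rho+\kappa).
\]
Thus $d\le Ck^4$, which completes the proof of Theorem \ref{thm:solves}. \qed

\end{document}
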